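# FAN QUOTIENTS OF HILBERT SPACE AND THE UMD PROPERTY OF BANACH LATTICES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ioffe's fans are set-valued analogues of linear operators and, like operators, they give rise to notions of subspace and quotient. We prove that a separable Banach lattice is both a subspace and a quotient of a Hilbert space in this sense if and only if it has the UMD property. In particular, a bounded odd fan with positive Banach constant can map a Hilbert space onto $L_p$, $1<p<\infty$. Every fan subspace and every fan quotient of a Hilbert space is superreflexive. The necessity of UMD rests on a result about martingales: a Banach lattice is a UMD space as soon as it and its dual satisfy the one-sided decoupling inequality.

**Introduction.** Fans were introduced by Ioffe [9] to take over the role of linear operators in nonsmooth analysis. A fan is a positively homogeneous and subadditive mapping with convex values. It has a norm, an adjoint and a Banach constant, and a bounded fan into a reflexive space is surjective if its Banach constant is positive. A question that runs through [9] is how much larger this class is than the class of operators. It has been studied as a selection problem. An odd fan need not be generated by operators [9, 7.6], and Protasov [16] determined the pairs of spaces for which every continuous subadditive mapping with compact convex values has a linear selection.

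Here we approach the question from the side of the spaces and ask what a Hilbert space can be mapped onto. An operator maps it only onto spaces isomorphic to a Hilbert space. The same is true of Lipschitz and uniform quotient mappings [1]. Strict $\varepsilon$-prederivatives of Lipschitz mappings into reflexive spaces give nothing more, since they have linear selections [9, 10.6].

For general fans the answer is quite different, and it is governed by unconditionality of martingale differences (UMD). Call $X$ a *fan quotient* of $Y$ if some bounded fan from $Y$ into $X$ has a positive Banach constant, and a *fan subspace* of $Y$ if some bounded fan from $X$ into $Y$ is bounded from below. Our main result, Theorem 7.2, says that *a separable Banach lattice is both a fan subspace and a fan quotient of a Hilbert space if and only if it is a UMD space*. These are also exactly the separable lattices that can be joined to a Hilbert space by a finite chain of lattices, with invertible fans in both directions between neighbours.

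Two parts of the theory need no lattice structure. Every complex interpolation space strictly between a Hilbert space and a UMD space is a fan subspace and a fan quotient of a Hilbert space (Theorem 3.2). Either of these two properties alone implies superreflexivity (Theorem 5.2).

The first chapter constructs the fans. The link between UMD and biconvex functions is due to Burkholder [4], and we use his method of taking an infimum over martingales. Kalton, Konyagin and Veselý [11] applied the same method to delta-convex quadratic forms. An additional step turns a biconvex function into the support function of a fan. Lattices are then reached through the interpolation theorem of Rubio de Francia [17].

The second chapter derives martingale inequalities from the existence of a fan. In §4 we obtain the one-sided decoupling inequality, the dyadic form of the property UMD$^-$ studied by Garling [7]. This inequality holds in $L_1$, so it does not imply UMD. Kalton, Lorist and Weis [12] proved that the opposite inequality does imply UMD in function spaces. In §§6 and 7 we show that for lattices UMD$^-$ also suffices, provided it holds in the dual space as well (Theorem 7.1). The model for this is the classical fact that a weight $w$ belongs to $A_2$ if $w$ and $1/w$ belong to $A_\infty$ [6, Chapter IV]. The last section gives examples and states what is left open.

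**Notation.** All spaces are real Banach spaces unless stated otherwise.

$\mathbb E$ and $\mathbb P$ denote expectation and probability, and $\|f\|_2=(\mathbb E\|f\|^2)^{1/2}$;

$\Omega_n=\{-1,1\}^n$ carries the uniform measure and has coordinates $\varepsilon_1,\dots,\varepsilon_n$;

$\mathcal F_k$ is generated by the first $k$ coordinates, and $\mathbb E_k=\mathbb E(\,\cdot\mid\mathcal F_k)$;

$d_k=\mathbb E_k-\mathbb E_{k-1}$, and $P_I=\sum_{k\in I}d_k$ for $I\subset\{1,\dots,n\}$;

a sequence $(v_k)$ is *predictable* if $v_k$ is $\mathcal F_{k-1}$-measurable.

The same notation is used on any finite product of finite probability spaces.

## 1. CONSTRUCTION OF FANS

**1. Definitions and elementary properties.**

1.1. DEFINITION. A *bounded fan* $\mathcal A$ from $X$ into $Y$ assigns to each $x\in X$ a nonempty closed convex set $\mathcal A(x)\subset Y$ in such a way that

$$\mathcal A(\lambda x)=\lambda\mathcal A(x)\quad(\lambda>0),\qquad \mathcal A(x+u)\subset\overline{\mathcal A(x)+\mathcal A(u)},$$

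and $\|\mathcal A\|=\sup\{\|y\| : y\in\mathcal A(x),\ \|x\|\le1\}$ is finite. It is *odd* if $\mathcal A(-x)=-\mathcal A(x)$.

1.2. DEFINITION. A function $s:W\times Y\to\mathbb R$ is *bisublinear* if it is sublinear in each variable. It is *bounded by $L$* if $|s(w,y)|\le L\|w\|\|y\|$. It is *nondegenerate in $W$* if there is $c>0$ such that for each $w$ one can find $y$ with

$$\|y\|\le1,\qquad s(w,y)\le-c\|w\|.$$

Nondegeneracy in $Y$ is defined symmetrically.

The *support function* $s(y^*,x)=\sup\{\langle y^*,y\rangle : y\in\mathcal A(x)\}$ of a bounded fan is bisublinear and bounded by $\|\mathcal A\|$. Conversely, if $Y$ is reflexive, every bounded bisublinear function on $Y^*\times X$ is the support function of the fan

$$\mathcal A(x)=\{y : \langle y^*,y\rangle\le s(y^*,x)\text{ for all }y^*\}.$$

This fan has weakly compact values, and it is odd if and only if $s(-y^*,-x)=s(y^*,x)$ [9, 1.4, 1.7].

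1.3. DEFINITION. The *Banach constant* $C(\mathcal A)$ and the dual constant $C^*(\mathcal A)$ are

$$C(\mathcal A)=-\sup_{\|y^*\|=1}\inf_{\|x\|\le1}s(y^*,x),\qquad C^*(\mathcal A)=\inf\{\|y\| : y\in\mathcal A(x),\ \|x\|=1\}.$$

Let $\mathcal A$ be a bounded fan from $X$ into $Y$. If $C(\mathcal A)>0$, we call $Y$ a *fan quotient* of $X$. If $C^*(\mathcal A)>0$, we call $X$ a *fan subspace* of $Y$. If both constants are positive, we call $\mathcal A$ *invertible*.

For operators these are the usual notions, up to isomorphism. If $Y$ is reflexive and $C(\mathcal A)>0$, then $\mathcal A(X)=Y$ by the open mapping theorem for fans [9, 6.8].

Clearly $C(\mathcal A)>0$ means that $s$ is nondegenerate in $Y^*$. By the separation theorem, $C^*(\mathcal A)>0$ means that $s$ is nondegenerate in $X$. Exchanging the variables of $s$, we see that a reflexive space is a fan quotient of a Hilbert space whenever its dual is a fan subspace of one. Oddness is preserved in this passage.

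1.4. DEFINITION. Let $\beta(X)$ be the supremum, over all $n$ and $I$, of the norms of $P_I$ in $L_2(\Omega_n;X)$. The space $X$ is a *UMD space* if $\beta(X)<\infty$.

This is equivalent to the usual definition. UMD spaces are superreflexive and have finite cotype. The class is closed under passing to subspaces, quotients, duals, finite sums and the spaces $L_2(\mu;X)$ [8, Chapter 4].

1.5. LEMMA. *Let $s$ be bisublinear on $W\times Y$. Let $f$ and $g$ be functions on a finite product of finite probability spaces, with values in $W$ and $Y$ respectively. If $f=P_If$, then $\mathbb E\,s(f,g-P_Ig)\ge0$.*

PROOF. At each step at most one of the martingales $\mathbb E_kf$ and $\mathbb E_k(g-P_Ig)$ changes. By Jensen's inequality, the expectation of $s$ along this pair does not decrease. Its initial value is $s(0,\mathbb Eg)=0$.

**2. A sandwich theorem.** The next result is a converse to Lemma 1.5.

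2.1. THEOREM. *Let $V:W\times X\to\mathbb R$ satisfy*

$$V(tw,tx)=t^2V(w,x)\quad(t\in\mathbb R),\qquad V(w,x)\le\tfrac L2(\|w\|^2+\|x\|^2).$$

*Assume that $\mathbb EV(g,f)\ge0$ for every pair of functions on any $\Omega_n$ such that $g=P_Jg$ and $f=P_If$ with $I\cap J=\emptyset$. Then there is a bisublinear function $s\le V$, bounded by $L$, with $s(-w,-x)=s(w,x)$.*

PROOF. Put $b(w,x)=\inf\mathbb EV(w+g,x+f)$, the infimum being over all such pairs. Then $b\le V$, $b(0,0)\ge0$, and $b(tw,tx)=t^2b(w,x)$ for $t\ne0$.

Take two pairs $(g_1,f_1)$ and $(g_{-1},f_{-1})$, and place them on disjoint blocks of coordinates following $\varepsilon_1$. For any $h\in X$, the functions $g=g_{\varepsilon_1}$ and $f=\varepsilon_1h+f_{\varepsilon_1}$ again form such a pair. Hence

$$b(w,x)\le\tfrac12\big(b(w,x+h)+b(w,x-h)\big),$$

and the same holds in the first variable. In particular $0\le b(0,0)\le\frac14\sum b(\pm w,\pm x)$, so $b$ is finite. In each variable $b$ is midpoint convex and locally bounded from above, hence convex.

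Now set

$$s(w,x)=\inf_{t>0}b(w/t,tx)=\inf_{\tau>0}\tau\,b(w,x/\tau)=\inf_{\tau>0}\tau\,b(w/\tau,x).$$

The three expressions agree by the homogeneity of $b$. The first shows that $s\le V$, that $s(w,x)\le L\|w\|\|x\|$ and that $s(-w,-x)=s(w,x)$. The second shows that $s$ is positively homogeneous and subadditive in $x$, because

$$(\tau+\sigma)\,b\Big(w,\frac{x+u}{\tau+\sigma}\Big)\le\tau\,b(w,x/\tau)+\sigma\,b(w,u/\sigma).$$

The third gives the same properties in $w$. Finally, $b(w,0)=b(-w,0)$, so $b(w,0)\ge b(0,0)\ge0$. Taking $u=-x$ in the last display, we get $s(w,x)\ge-s(w,-x)\ge-L\|w\|\|x\|$.

2.2. COROLLARY. *Let $Z$ be a UMD space and $Q:Z\to X$ a bounded operator such that every $x\in X$ has a preimage of norm at most $A\|x\|$. Then there is an odd fan $\mathcal R$ from $X$ into $Z$ with $\|\mathcal R\|\le A\beta(Z)$ and $Qz=x$ for all $z\in\mathcal R(x)$.*

PROOF. Put $L=A\beta(Z)$ and

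$$V(z^*,x)=\inf_{x^*\in X^*}\Big\{\langle x^*,x\rangle+\tfrac L2\big(\|z^*-Q^*x^*\|^2+\|x\|^2\big)\Big\}.$$

This function is finite because $Q^*$ is bounded from below. It has the homogeneity and the upper bound required in 2.1.

Let $(g,f)$ be a pair as in 2.1. Choose $\varphi:\Omega_n\to Z$ with $Q\varphi=f$ and $\|\varphi\|\le A\|f\|$ pointwise, and put $z=P_I\varphi$. Then $Qz=f$, $\|z\|_2\le L\|f\|_2$ and $\mathbb E\langle g,z\rangle=0$. For any function $x^*:\Omega_n\to X^*$ we obtain

$$\mathbb E\langle x^*,f\rangle=\mathbb E\langle Q^*x^*-g,z\rangle\ge-L\|g-Q^*x^*\|_2\|f\|_2.$$

Therefore $\mathbb EV(g,f)\ge0$.

Let $s$ be given by 2.1, and let $\mathcal R$ be the fan with support function $s$. We have $s(Q^*x^*,x)\le\langle x^*,x\rangle+\frac L2\|x\|^2$. Replacing $x$ by $tx$, dividing by $t$ and letting $t\downarrow0$ removes the last term. Thus every $z\in\mathcal R(x)$ satisfies $\langle x^*,Qz\rangle\le\langle x^*,x\rangle$ for all $x^*$, that is, $Qz=x$.

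**3. Fans in interpolation scales.**

3.1. Let $(X_0,X_1)$ be a compatible couple of UMD spaces whose intersection is dense in both. We complexify the couple and write $X_\theta=[X_0,X_1]_\theta$ for the real part of the complex interpolation space.

Consider those functions $F$ of Calderón's space [2, §4.1] which satisfy $F(\bar\zeta)=\overline{F(\zeta)}$ and have square integrable boundary values $F_j(t)=F(j+it)$, $j=0,1$. Let $Z$ be the closure of the set of pairs $(F_0,F_1)$ in the $\ell_2$-sum of the two $L_2$-spaces. Then $Z$ is a real UMD space.

Fix a compact interval $J\subset(0,1)$. Evaluation at $\theta\in J$ extends to an operator $Q_\theta:Z\to X_\theta$, and there is $A\ge1$ such that for $\theta,\eta\in J$:

(3.1.1) $\|Q_\theta z\|\le A\|z_0\|^{1-\theta}\|z_1\|^\theta$ for all $z=(z_0,z_1)\in Z$;

(3.1.2) every $x\in X_\theta$ has a preimage under $Q_\theta$ of norm at most $A\|x\|$;

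(3.1.3) if $Q_\theta z=0$, then $\|Q_\eta z\|\le A|\eta-\theta|\|z\|$.

Indeed, (3.1.1) follows from Calderón's inequality [2, Lemma 4.3.2], since the Poisson kernels of the strip are square integrable. For (3.1.2), take a nearly extremal function for $x$, symmetrize it, and multiply it by $\exp((\zeta-\theta)^2)$. If $F(\theta)=0$, then (3.1.3) follows by applying (3.1.1) at $\eta$ to $F(\zeta)/(\zeta-\theta)$ and enlarging $A$. Such functions are dense in the kernel of $Q_\theta$, because a small value at $\theta$ can be removed by subtracting the function just constructed. This division argument is standard; compare [13].

3.2. THEOREM. *Let $(X_0,X_1)$ and $J$ be as in 3.1.*

(a) *There is $\delta>0$ such that, whenever $\theta,\eta\in J$ and $|\theta-\eta|\le\delta$, there is an invertible bounded odd fan from $X_\theta$ into $X_\eta$.*

(b) *If $X_0$ is a Hilbert space, then every $X_\theta$, $0<\theta<1$, is a fan subspace and a fan quotient of a Hilbert space. The fans can be chosen odd.*

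PROOF. Let $\mathcal R$ be the fan which 2.2 associates with $Q_\theta$, and put $L=A\beta(Z)$. The values of $\mathcal R$ are weakly compact, so its composition with any bounded operator on $Z$ is a bounded odd fan.

(a) Put $\mathcal A(x)=Q_\eta\mathcal R(x)$, and choose $\delta\le1$ with $A\delta(LA^2+A)\le\frac12$.

Let $z\in\mathcal R(x)$ and $y=Q_\eta z$. Take $z'$ with $Q_\eta z'=y$ and $\|z'\|\le A\|y\|$. Applying (3.1.3) to $z-z'$, with $\theta$ and $\eta$ interchanged, we find

$$\|x\|\le\|Q_\theta z'\|+\|Q_\theta(z-z')\|\le A^2\|y\|+A\delta(L\|x\|+A\|y\|).$$

Hence $\|x\|\le4A^2\|y\|$, and $C^*(\mathcal A)>0$.

Now let $y^*\in X_\eta^*$ have norm one. As $X_\eta$ is reflexive, there is $z'$ with $\|z'\|\le A$ and $\langle y^*,Q_\eta z'\rangle=-1$. Put $x=Q_\theta z'$, so that $\|x\|\le A^2$. For every $z\in\mathcal R(x)$ we have $Q_\theta(z-z')=0$, and therefore

$$\langle y^*,Q_\eta z\rangle\le-1+A\delta(LA^2+A)\le-\tfrac12.$$

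Hence $C(\mathcal A)\ge1/(2A^2)$.

(b) Take $J$ containing $\theta$, and put $\mathcal B(x)=\{z_0 : (z_0,z_1)\in\mathcal R(x)\}$. This fan takes its values in a Hilbert space. By (3.1.1), each $z_0\in\mathcal B(x)$ satisfies

$$\|x\|\le A\|z_0\|^{1-\theta}(L\|x\|)^\theta,$$

so $C^*(\mathcal B)>0$. The same argument applies to $X_\theta^*=[X_0^*,X_1^*]_\theta$ [2, Corollary 4.5.2]. By 1.3, $X_\theta$ is also a fan quotient of a Hilbert space.

## 2. MARTINGALE INEQUALITIES

**4. The decoupling inequality.**

4.1. DEFINITION. A space $W$ has the *decoupling property* if there is a constant $K$ such that

$$\Big\|\sum_k\varepsilon_kv_k\Big\|_2\le K\Big\|\sum_k\varepsilon_k'v_k\Big\|_2$$

for all $n$ and all predictable $W$-valued sequences $(v_k)$ on $\Omega_n$. Here $(\varepsilon_k')$ is an independent copy of $(\varepsilon_k)$.

4.2. THEOREM. *Let $Y$ be a UMD space. If there is a bounded bisublinear function on $W\times Y$ which is nondegenerate in $W$, then $W$ has the decoupling property.*

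PROOF. Let $s$, $L$ and $c$ be as in 1.2. The space $L_2(0,1;Y)$ has some finite cotype $q$. If $I_1,\dots,I_m$ are disjoint, every sum $\sum\pm P_{I_i}$ has norm at most $2\beta(Y)$. Thus $\sum_i\|P_{I_i}y\|_2^q\le\mathrm{const}\cdot\|y\|_2^q$, with a constant depending only on $Y$. We may therefore fix an odd $m$ such that, for all disjoint $I_1,\dots,I_m$ and all $Y$-valued functions $y$,

$$\min_i\|P_{I_i}y\|_2\le\frac c{2L}\|y\|_2.\tag{4.2.1}$$

Denote the coordinates of $\Omega_{nm}$, in lexicographic order, by $\varepsilon_{k,i}$, where $k\le n$ and $i\le m$. Let $I_i$ be the set of indices $(k,i)$, $k\le n$. Realize $\varepsilon_k$ as the sign of $\sigma_k=m^{-1}\sum_i\varepsilon_{k,i}$. Given a predictable sequence $v_k=v_k(\varepsilon_1,\dots,\varepsilon_{k-1})$, put

$$w_i=\sum_k\varepsilon_{k,i}v_k,\qquad w=\frac1m\sum_iw_i=\sum_k\sigma_kv_k,\qquad D=\Big\|\sum_k\varepsilon_k'v_k\Big\|_2.$$

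Then $w_i=P_{I_i}w_i$. The moduli $|\sigma_k|$ are independent of $(\varepsilon_1,\dots,\varepsilon_n)$. Conditioning on these signs gives

$$\mathbb E|\sigma_1|\cdot\Big\|\sum_k\varepsilon_kv_k\Big\|_2\le\|w\|_2.\tag{4.2.2}$$

Interchanging $\varepsilon_{k,i}$ and $\varepsilon_{k,j}$ preserves the measure and all the $v_l$, and it changes the sign of the $k$th term of $w_i-w_j$. So independent random signs can be inserted in this sum without changing its distribution. The contraction principle gives $\|w_i-w_j\|_2\le2D$, whence $\|w_i-w\|_2\le2D$.

Choose a function $y$ with $\|y\|\le\|w\|$ and $s(w,y)\le-c\|w\|^2$ pointwise, and choose $i$ attaining the minimum in (4.2.1). By 1.5 and subadditivity,

$$\begin{aligned}0&\le\mathbb Es(w_i,y-P_{I_i}y)\le\mathbb E\big[s(w,y)+s(w_i-w,y)+s(w_i,-P_{I_i}y)\big]\\&\le-c\|w\|_2^2+2LD\|w\|_2+\tfrac c2(\|w\|_2+2D)\|w\|_2.\end{aligned}$$

Thus $\|w\|_2\le(2+4L/c)D$, and (4.2.2) completes the proof.

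4.3. COROLLARY. *If $X$ is a fan subspace of a UMD space, then $X$ has the decoupling property. If $X$ is a fan quotient of a UMD space, then $X^*$ has the decoupling property.*

PROOF. Apply 4.2 to the support function, using 1.3.

**5. Superreflexivity.** Since $\ell_1$ has the decoupling property, a different martingale is needed to exclude it. The one below is akin to the laminates used to disprove $L_1$-estimates in [5].

5.1. LEMMA. *Let $\theta=1/m$, where $m\ge4$ is an integer. On some finite product of finite probability spaces there are a projection $P=P_I$ and real functions $x=Px$ and $a\not\equiv0$ such that $\mathbb E|x-a|\le3\theta\,\mathbb E|a|$ and*

$$\|P\varphi(a)\|_2^2\le40\theta\,\|\varphi(a)-\mathbb E\varphi(a)\|_2^2$$

*for every function $\varphi$ from $\mathbb R$ into a Hilbert space.*

PROOF. Let $n=\theta^{-3}$. The coordinates are independent variables $\xi_1,\delta_1,\dots,\xi_n,\delta_n$, in this order. Each $\xi_k$ takes the values $1$ and $-1$ with probability $\theta/2$ each, and is $0$ otherwise. Each $\delta_k$ equals $1$ with probability $\theta$, and is $0$ otherwise. Let $I$ be the set of positions of the $\delta_k$. Put

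$$\chi_0=1,\qquad\chi_k=\delta_1\cdots\delta_k,\qquad D_k=\theta^{-k}\chi_k,\qquad S_k=\xi_1+\dots+\xi_k,$$

$$x=\sum_kS_k(D_{k-1}-D_k)=\sum_k\xi_kD_{k-1}-S_nD_n,\qquad a=\sum_k\xi_kD_{k-1}(1-\delta_k).$$

The first formula for $x$ shows that $x=Px$. The terms of $a$ have disjoint supports, so $\mathbb E|a|=n\theta(1-\theta)$ and $\mathbb P(a\ne0)\le\theta$. Also

$$\mathbb E|x-a|\le n\theta^2+(n\theta)^{1/2}=2/\theta\le3\theta\,\mathbb E|a|.$$

We may assume that $\varphi(0)=0$. Put $\varphi_k=\varphi(\theta^{1-k}\xi_k)$ and $\alpha_k^2=\theta^{k-1}\|\varphi_k\|_2^2$. Then $\|\varphi(a)\|_2^2=(1-\theta)\sum\alpha_k^2$ and $\|\mathbb E\varphi(a)\|^2\le\theta\|\varphi(a)\|_2^2$. Consequently

$$\sum\alpha_k^2\le2\|\varphi(a)-\mathbb E\varphi(a)\|_2^2.$$

Write

$$\varphi(a)=\sum_k\chi_{k-1}(\varphi_k-\mathbb E\varphi_k)+\sum_ke_k,\qquad e_k=\chi_{k-1}\mathbb E\varphi_k-\chi_k\varphi_k.$$

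The first sum is annihilated by $P$. Since $\|\mathbb E\varphi_k\|^2\le\theta\|\varphi_k\|_2^2$, we have $\|e_k\|_2\le2\theta^{1/2}\alpha_k$.

For $j<k$, the function $e_k$ vanishes outside the event $\{\delta_l=1\text{ for all }j<l<k\}$. This event is independent of $e_j$ and has probability $\theta^{k-1-j}$. Hence $|\mathbb E\langle e_j,e_k\rangle|\le2^{1-(k-j)}\|e_j\|_2\|e_k\|_2$, and

$$\|P\varphi(a)\|_2^2\le\Big\|\sum e_k\Big\|_2^2\le5\sum\|e_k\|_2^2\le20\theta\sum\alpha_k^2.$$

5.2. THEOREM. *Every fan subspace and every fan quotient of a Hilbert space is superreflexive.*

PROOF. Superreflexivity is a self-dual property [10]. So it suffices to show that $W$ is superreflexive if $H$ is a Hilbert space and some bounded bisublinear function $s$ on $W\times H$ is nondegenerate in $W$.

Suppose first that $W$ contains the spaces $\ell_1^N$ uniformly. Restricting $s$, we get such functions on $\ell_1^N\times H$, with constants $c$ and $L$ independent of $N$. Take $N$ independent copies of the construction in 5.1, on consecutive blocks of coordinates, and let $P$ correspond to the union of the sets $I$. Put $w=(x_1,\dots,x_N)$ and $w'=(a_1,\dots,a_N)$. Choose $y$ as a function of $w'$ so that $\|y\|\le1$ and $s(w',y)\le-c\|w'\|$.

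Let $\Delta_l$ be the increment of the martingale of $y$ over the $l$th block. When the earlier blocks are fixed, $\Delta_l$ is a function of $a_l$ with mean zero. By 5.1 and orthogonality,

$$\|Py\|_2^2=\sum_l\|P\Delta_l\|_2^2\le40\theta\sum_l\|\Delta_l\|_2^2\le40\theta.$$

Now 1.5 gives

$$0\le\mathbb Es(w,y-Py)\le-cN\,\mathbb E|a|+3\theta LN\,\mathbb E|a|+L(40\theta)^{1/2}\|w\|_2.$$

As $N\to\infty$, $\|w\|_2/N$ tends to $\mathbb E|x|\le2\mathbb E|a|$. Thus $c\le3\theta L+2L(40\theta)^{1/2}$, which is false for small $\theta$.

By Pisier's theorem [8, §7.3], $W$ therefore has some type $p>1$. Together with 4.2, this gives $\|\sum_{k\le n}\varepsilon_kv_k\|_2\le Cn^{1/p}$ for all predictable sequences in the unit ball of $W$.

If $W^*$ were not superreflexive, James' theorem [10] would give $\delta>0$ and, for each $n$, a function $g$ from $\Omega_n$ into the unit ball of $W^*$ with $\|d_kg\|>\delta$ everywhere for all $k$. Write $d_kg=\varepsilon_kg_k$, and choose predictable $v_k$ in the unit ball of $W$ with $\langle g_k,v_k\rangle>\delta$. Then

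$$\delta n\le\mathbb E\Big\langle g,\sum\varepsilon_kv_k\Big\rangle\le Cn^{1/p},$$

which is false for large $n$.

**6. Small and large sets.** For a finite family $a=(a_i)$ of functions from $\Omega_n$ into a Banach lattice we write

$$|||a|||=\Big\|\Big(\sum_ia_i^2\Big)^{1/2}\Big\|_2.$$

6.1. LEMMA. *A Banach lattice $Z$ with the decoupling property is $q$-concave for some $q<\infty$. There is a constant $K$ such that, for any finite family of predictable $Z$-valued sequences $(v_{ik})_k$,*

$$\Big|\Big|\Big|\Big(\sum_k\varepsilon_kv_{ik}\Big)_i\Big|\Big|\Big|\le K\,|||(v_{ik})_{i,k}|||.\tag{6.1.1}$$

PROOF. In $\ell_\infty(\Omega_n)$, let $v_k(\omega)=\omega_k$ if $\omega_j=\varepsilon_j$ for all $j<k$, and let $v_k(\omega)=0$ otherwise. Then $\|\sum\varepsilon_kv_k\|=n$. On the other hand,

$$\Big\|\sum\varepsilon_k'v_k\Big\|\le1+\max_j\Big|\sum_{k\le j}\varepsilon_k'\varepsilon_k\Big|,$$

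and the right side has $L_2$-norm at most $1+2\sqrt n$. So $Z$ does not contain the spaces $\ell_\infty^N$ uniformly, and it is $q$-concave for some $q\in[2,\infty)$ [14, §1.f].

Let $(r_i)$ be further independent signs. By Khintchine's inequality and then by decoupling, the left side of (6.1.1) is at most a constant times $\|\sum_{i,k}r_i\varepsilon_k'v_{ik}\|_2$. For fixed $\varepsilon$, $q$-concavity gives

$$\Big(\mathbb E_{r,\varepsilon'}\Big\|\sum r_i\varepsilon_k'v_{ik}\Big\|^q\Big)^{1/q}\le\mathrm{const}\cdot\Big\|\Big(\mathbb E_{r,\varepsilon'}\Big|\sum r_i\varepsilon_k'v_{ik}\Big|^q\Big)^{1/q}\Big\|.$$

Two applications of Khintchine's inequality bound the right side by a constant times $\|(\sum v_{ik}^2)^{1/2}\|$.

The next lemma concerns scalar martingales. Its point is that the square function is bounded everywhere. Stopping times on $\Omega_n$ take values in $\{0,\dots,n\}$.

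6.2. LEMMA. *Let $\tau$ be a stopping time, and let $B\subset\Omega_n$ satisfy $\mathbb P(B\mid\mathcal F_\tau)\le4^{-m}$, where $m$ is a positive integer. Then there is a real predictable sequence $(h_k)$, vanishing for $k\le\tau$, such that $\sum h_k^2\le4m$ everywhere and $\sum\varepsilon_kh_k\ge m/4$ on $B$.*

PROOF. First let $\rho\le\rho'$ be stopping times, and let $A\in\mathcal F_{\rho'}$ satisfy $\mathbb P(A\mid\mathcal F_\rho)\le\frac12$. Put $N_t=1-\mathbb P(A\mid\mathcal F_t)$ and $\Delta_t=N_{t+1}-N_t$. Note that $\Delta_t^2$ is $\mathcal F_t$-measurable. For $t\ge\rho$ define

$$r_\rho=1,\qquad r_{t+1}=\frac{r_tN_t^2}{N_t^2+\Delta_t^2},\qquad u_t=r_tN_t^2,$$

with $r_{t+1}=r_t$ if $N_t=0$. Then $u_{t+1}-u_t=2r_{t+1}N_t\Delta_t$ is a martingale difference, and it vanishes for $t\ge\rho'$. Since $r_{t+1}\Delta_t^2=(r_t-r_{t+1})N_t^2$, we have

$$\sum_{t\ge\rho}(u_{t+1}-u_t)^2\le4\sum_{t\ge\rho}(r_t-r_{t+1})\le4.$$

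Moreover, $u_\rho-u_n\ge\frac14$ on $A$, because $u_n=0$ there.

Now put $M_t=\mathbb P(B\mid\mathcal F_t)$, $\tau_0=\tau$ and $A_0=\Omega_n$. For $1\le j\le m$, let $A_j$ be the event that $M_t\ge4^{j-m}$ for some $t\ge\tau$. Let $\tau_j$ be the first such $t$, with $\tau_j=n$ outside $A_j$. Then $B\subset A_m\subset\dots\subset A_0$.

As $M_{t+1}\le2M_t$, we have $M_{\tau_j}\le2\cdot4^{j-m}$ on $A_j$. Optional stopping gives $\mathbb P(A_{j+1}\mid\mathcal F_{\tau_j})\le\frac12$. Apply the first construction to $\tau_j$, $\tau_{j+1}$ and $A_{j+1}$ for $j=0,\dots,m-1$, and add the $m$ functions $u_\rho-u_n$ so obtained. Their martingale differences occupy disjoint time intervals, so the sum has the required properties.

6.3. DEFINITION. For the rest of this section, $Z$ is a Köthe function space on a probability space $(\Gamma,\mu)$ [14, §1.b], and $Z$ has the decoupling property. We regard $Z$-valued functions on $\Omega_n$ as functions on $\Omega_n\times\Gamma$. Conditional probabilities are taken on $\Omega_n$, with $\gamma\in\Gamma$ fixed.

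An *adapted family* is a finite family of $Z$-valued functions $a_i$, together with measurable functions $\tau_i$ on $\Omega_n\times\Gamma$, such that for almost every $\gamma$ the function $\tau_i$ is a stopping time and $a_i$ is $\mathcal F_{\tau_i}$-measurable. For measurable sets $B_i\subset\Omega_n\times\Gamma$ we write $a1_B=(a_i1_{B_i})$.

There are only finitely many subsets of $\Omega_n$ and stopping times on it. Hence constructions made from them separately for each $\gamma$ are measurable. The constants below depend on $Z$ only through the constant $K$ in (6.1.1). They do not depend on $n$ or on the family.

6.4. PROPOSITION. *There is $\eta_Z\in(0,1)$ such that, for every adapted family:*

(a) *if $\mathbb P(B_i\mid\mathcal F_{\tau_i})\le\eta_Z$ wherever $a_i\ne0$, then $|||a1_B|||\le\frac12|||a|||$;*

(b) *if $\mathbb P(G_i\mid\mathcal F_{\tau_i})\ge1-\eta_Z$ wherever $a_i\ne0$, then $|||a|||\le2|||a1_G|||$.*

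PROOF. Choose $m$ with $8Km^{-1/2}\le\frac12$, and put $\eta_Z=4^{-m}$. In (a) we may replace $B_i$ by $B_i\cap\{a_i\ne0\}$. Apply 6.2 for each $i$ and $\gamma$ to obtain sequences $(h_{ik})_k$. The sequences $(a_ih_{ik})_k$ are predictable, and (6.1.1) gives

$$\tfrac m4|||a1_B|||\le2K\sqrt m\,|||a|||.$$

This proves (a). Applying (a) to the complements of the $G_i$ and using the triangle inequality, we get (b).

6.5. PROPOSITION. *For every $\eta\in(0,1)$ there is $C_\eta$ such that $|||a|||\le C_\eta|||a1_G|||$ for every adapted family and all sets $G_i$ with $\mathbb P(G_i\mid\mathcal F_{\tau_i})\ge\eta$ wherever $a_i\ne0$.*

PROOF. Each step below is carried out for all $i$ simultaneously, and we drop this index.

*A single coordinate.* Suppose first that $\tau<n$ and $G=\{\varepsilon_{\tau+1}=\sigma\}$, where $\sigma=\pm1$ is $\mathcal F_\tau$-measurable. Choose an odd $T$ such that a simple random walk reaches $1$ within $T$ steps with probability at least $1-\eta_Z$. Choose an odd $R\ge T/\eta_Z$, and put $N=RT$.

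Realize $\varepsilon_k$ as the sign of the sum of the $k$th block of $N$ coordinates of $\Omega_{nN}$. This changes none of the norms, and $N\tau$ is a stopping time on $\Omega_{nN}$. Let $S_t$ be $\sigma$ times the sum of the first $t$ coordinates of block $\tau+1$, so that $G=\{S_N>0\}$. Let $\rho_j$ be the first $t\le N$ with $S_t=j$, or $\infty$ if there is none. For $0\le j\le R$, let $A_j$ be the event that $\rho_l\le\rho_{l-1}+T$ for $l=1,\dots,j$.

The family $a1_{A_j}$ is adapted to the stopping times $N\tau+\min(\rho_j,N)$. For $j<R$, the conditional probability of $A_{j+1}$ at this time is at least $1-\eta_Z$ on $A_j$. On $A_R$, the conditional probability of $G$ is at least $1-N/R^2\ge1-\eta_Z$, by Chebyshev's inequality. Applying 6.4(b) $R+1$ times, we obtain

$$|||a|||\le C'|||a1_G|||,\qquad C'=2^{R+1}.\tag{6.5.1}$$

*The general case.* Fix integers $l_0\ge1/\eta_Z$ and $r\ge l_0/\eta$. We prove the following statement for $l=r,r-1,\dots,l_0$: if $\mathbb P(G\mid\mathcal F_\tau)\ge l/r$ wherever $a\ne0$, then

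$$|||a|||\le(2C')^{r-l}|||a1_G|||.$$

The case $l=r$ is trivial, and the case $l=l_0$ gives the proposition.

Let $l<r$, and assume the statement for $l+1$. After adding an unused coordinate we may suppose that $\tau<n$. Put $M_t=\mathbb P(G\mid\mathcal F_t)$. Let $\rho$ be the first $t$ with $\tau\le t<n$ at which one of the two possible values of $M_{t+1}$ is at least $(l+1)/r$. Let $A$ be the event that such a $t$ exists, and put $\rho=n$ outside $A$.

If $M_\tau\ge(l+1)/r$, then $\rho=\tau$ and $A$ occurs. Otherwise $M_\rho<(l+1)/r\le1$. In that case $M_\rho=M_n=0$ outside $A$, and optional stopping gives $M_\tau\le\mathbb P(A\mid\mathcal F_\tau)(l+1)/r$. In both cases

$$\mathbb P(A\mid\mathcal F_\tau)\ge\frac l{l+1}\ge1-\eta_Z\quad\text{wherever }a\ne0.$$

So $|||a|||\le2|||a1_A|||$ by 6.4(b).

The family $a1_A$ is adapted to $\rho'=\min(\rho,n-1)$. On $A$, let $\sigma$ be the larger of those values of $\varepsilon_{\rho+1}$ for which $M_{\rho+1}\ge(l+1)/r$. Outside $A$ put $\sigma=1$. Let $a'$ be the restriction of $a1_A$ to $\{\varepsilon_{\rho'+1}=\sigma\}$. By (6.5.1), $|||a1_A|||\le C'|||a'|||$. The family $a'$ is adapted to $\rho'+1$ and satisfies the hypothesis with $l+1$ in place of $l$. Since $|a'|\le|a|$, the induction is complete.

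**7. Banach lattices.**

7.1. THEOREM. *If a Banach lattice $X$ and its dual both have the decoupling property, then $X$ is a UMD space.*

PROOF. By 6.1, $X$ is $q$-concave for some $q<\infty$, hence order continuous. The values of a function on $\Omega_n$ lie in a band with a weak unit. Such a band is a Köthe function space whose dual is its Köthe dual [14, 1.b.14], and this dual is a band in $X^*$. The inequality (6.1.1) passes to both bands with the same constants. We may therefore assume that $X$ and $X^*$ are Köthe function spaces, provided our estimate depends only on a constant $K$ for which (6.1.1) holds in both.

We first prove Stein's inequality in $X$: for any $f_0,\dots,f_n:\Omega_n\to X$,

$$|||(\mathbb E_kf_k)|||\le2C\,|||(f_k)|||.\tag{7.1.1}$$

Here $\eta=\eta_X$ is given by 6.4 for $X$, and $C=C_\eta$ is given by 6.5 for $X^*$.

We may suppose that $f_k\ge0$. Put $a_k=\mathbb E_kf_k$ and $h=(\sum a_k^2)^{1/2}$. Choose a nonnegative $h^*:\Omega_n\to X^*$ with $\|h^*\|_2=1$ and $\mathbb E\langle h^*,h\rangle=\|h\|_2$. Put $g_k=h^*a_k/h$, with $0/0=0$. Then $|||g|||\le1$ and $\sum\mathbb E\langle g_k,a_k\rangle=|||a|||$.

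For each $\gamma$ and each atom of $\mathcal F_k$, let $b_k$ be the largest value $\lambda$ of $g_k$ on this atom such that $\mathbb P(g_k\ge\lambda\mid\mathcal F_k)\ge\eta$. Then $b_k$ is an $\mathcal F_k$-measurable function with values in $X^*$. The sets $B_k=\{g_k>b_k\}$ and $G_k=\{g_k\ge b_k\}$ satisfy

$$\mathbb P(B_k\mid\mathcal F_k)\le\eta\le\mathbb P(G_k\mid\mathcal F_k).$$

By 6.5 in $X^*$, we have $|||b|||\le C|||b1_G|||\le C|||g|||\le C$. By 6.4(a) in $X$, we have $|||a1_B|||\le\frac12|||a|||$. Since $g_k\le g_k1_{B_k}+b_k$ and $\mathbb E\langle b_k,a_k\rangle=\mathbb E\langle b_k,f_k\rangle$, it follows that

$$|||a|||\le\sum\mathbb E\langle g_k,a_k1_{B_k}\rangle+\sum\mathbb E\langle b_k,f_k\rangle\le\tfrac12|||a|||+C|||f|||.$$

This proves (7.1.1).

Now take $u:\Omega_n\to X^*$ and any $X$-valued family $(f_k)_{k=1}^n$. By (6.1.1) and two applications of (7.1.1),

$$\sum\mathbb E\langle d_ku,f_k\rangle=\mathbb E\Big\langle u,\sum d_kf_k\Big\rangle\le K\|u\|_2\,|||(d_kf_k)|||\le4CK\|u\|_2\,|||f|||.$$

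Choose $f_k=F\,d_ku/(\sum_j(d_ju)^2)^{1/2}$, and take the supremum over all $X$-valued $F$ with $\|F\|_2\le1$. We obtain $|||(d_ku)|||\le4CK\|u\|_2$. Finally, (6.1.1) in $X^*$ gives

$$\|P_Iu\|_2\le K|||(d_ku)|||\le4CK^2\|u\|_2.$$

By duality, $\beta(X)\le4CK^2$.

7.2. THEOREM. *For a separable Banach lattice $X$ the following are equivalent:*

(a) *$X$ is a UMD space;*

(b) *$X$ is both a fan subspace and a fan quotient of a Hilbert space;*

(c) *$X$ is a fan subspace of a UMD space and a fan quotient of a UMD space;*

(d) *there are Banach lattices $Y_0,\dots,Y_m$, where $Y_0$ is a Hilbert space and $Y_m=X$, such that for each $j<m$ there are invertible bounded fans from $Y_j$ into $Y_{j+1}$ and from $Y_{j+1}$ into $Y_j$.*

*The fans in* (b) *and* (d) *can be chosen odd. Each of* (b), (c), (d) *implies* (a) *without the assumption of separability.*

PROOF. Clearly (b) implies (c), and (c) implies (a) by 4.3 and 7.1. In (d), each $Y_{j+1}$ is a fan subspace and a fan quotient of $Y_j$. By induction, all the $Y_j$ are UMD spaces.

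Assume (a). Then $X$ is order continuous and has a weak unit, so it is a Köthe function space on some $(\Gamma,\mu)$. By the theorem of Rubio de Francia [17], there are a UMD Köthe function space $Y$ and $\theta\in(0,1)$ such that $X=[L_2(\mu),Y]_\theta$, with equivalent norms. Now 3.2(b) gives (b). The sum of the two Hilbert spaces obtained there serves for both fans.

Furthermore, $L_2(\mu)=[Y^*,Y]_{1/2}$ [15], and by reiteration $X=[Y^*,Y]_{(1+\theta)/2}$ [2, §4.6]. The spaces of this scale are Banach lattices, namely the Calderón products of $Y^*$ and $Y$. Applying 3.2(a) along a sufficiently fine partition of $J=[\frac12,\frac{1+\theta}2]$, we obtain (d).

**8. Examples.**

8.1. *An infinite-dimensional space $L_p(\mu)$, $1\le p\le\infty$, is a fan quotient of a Hilbert space if and only if $1<p<\infty$.* The same holds for fan subspaces, and for the Schatten classes in place of $L_p$. Sufficiency follows from 3.2(b), since $L_p=[L_2,L_r]_\theta$ for suitable $r\in(1,\infty)$ and $\theta\in(0,1)$, and likewise for the Schatten classes. Necessity follows from 5.2.

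A linear selection $T$ of a fan $\mathcal A$ satisfies $C(T)\ge C(\mathcal A)$ and $C^*(T)\ge C^*(\mathcal A)$. So for $p\ne2$ none of these fans has a linear selection.

8.2. Let $1<p<\infty$, and let $q$ be sufficiently close to $p$. By 3.2(a) there are invertible bounded odd fans from $\ell_p$ into $\ell_q$ and from $\ell_q$ into $\ell_p$. For $q<p$, on the other hand, every bounded operator from $\ell_p$ into $\ell_q$ is compact, by Pitt's theorem.

8.3. The converse of 5.2 fails. Let $X$ be a superreflexive lattice which is not a UMD space [3]. Then $X\oplus X^*$ is superreflexive, but it is neither a fan subspace nor a fan quotient of any UMD space. Otherwise 4.3 would give the decoupling property to both $X$ and $X^*$, contrary to 7.1.

8.4. REMARK. Three questions are not settled here. We do not know whether one of the two conditions in 7.2(b) is enough to make a lattice a UMD space. We do not know whether the two together are enough for a space which is not a lattice. Finally, outside lattices we construct the fans only for the interpolation spaces of 3.2(b). Whether every UMD space is of that form is a question raised in [17].

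#### BIBLIOGRAPHY

1. S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal. **9** (1999), 1092–1127.
2. J. Bergh and J. Löfström, *Interpolation spaces. An introduction*, Springer-Verlag, Berlin, 1976.
3. J. Bourgain, *Some remarks on Banach spaces in which martingale difference sequences are unconditional*, Ark. Mat. **21** (1983), 163–168.
4. D. L. Burkholder, *A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional*, Ann. Probab. **9** (1981), 997–1011.
5. S. Conti, D. Faraco and F. Maggi, *A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions*, Arch. Ration. Mech. Anal. **175** (2005), 287–300.
6. J. García-Cuerva and J. L. Rubio de Francia, *Weighted norm inequalities and related topics*, North-Holland, Amsterdam, 1985.
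7. D. J. H. Garling, *Random martingale transform inequalities*, Probability in Banach Spaces 6, Birkhäuser, Boston, 1990, pp. 101–119.
8. T. Hytönen, J. van Neerven, M. Veraar and L. Weis, *Analysis in Banach spaces*, Vols. I, II, Springer, Cham, 2016, 2017.
9. A. D. Ioffe, *Nonsmooth analysis: differential calculus of nondifferentiable mappings*, Trans. Amer. Math. Soc. **266** (1981), 1–56.
10. R. C. James, *Some self-dual properties of normed linear spaces*, Ann. of Math. Studies, no. 69, Princeton Univ. Press, Princeton, N. J., 1972, pp. 159–175.
11. N. J. Kalton, S. V. Konyagin and L. Veselý, *Delta-semidefinite and delta-convex quadratic forms in Banach spaces*, Positivity **12** (2008), 221–240.
12. N. J. Kalton, E. Lorist and L. Weis, *Euclidean structures and operator theory in Banach spaces*, Mem. Amer. Math. Soc. **288** (2023), no. 1433.
13. N. J. Kalton and M. I. Ostrovskii, *Distances between Banach spaces*, Forum Math. **11** (1999), 17–48.
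14. J. Lindenstrauss and L. Tzafriri, *Classical Banach spaces*. II, Springer-Verlag, Berlin, 1979.
15. G. Ya. Lozanovskii, *On some Banach lattices*, Siberian Math. J. **10** (1969), 419–431.
16. V. Yu. Protasov, *On linear selections of convex set-valued maps*, Funct. Anal. Appl. **45** (2011), 46–55.
17. J. L. Rubio de Francia, *Martingale and integral transforms of Banach space valued functions*, Lecture Notes in Math., vol. 1221, Springer-Verlag, Berlin, 1986, pp. 195–222.
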